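# Normalization Does Not Commute with Activation: Exponential Effects of Placement on Approximation Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer normalization (LN) or RMSNorm can be inserted on either side of the activation of a shallow ReLU network at the cost of at most two hidden units. We show that moving it from one side to the other can be exponentially expensive. A width-$N$ network normalized before its activation can require width $2^{\Omega(N)}$ from every network normalized after the activation. The opposite move can require width $2^{\Omega(\sqrt N)}$. Both exponents are optimal up to logarithmic factors. For residual feed-forward blocks, pre-norm and post-norm are separated by $2^{\Omega(N)}$ in both directions.

The number of normalizations also matters, and differently on the two sides. For each fixed $G$, having $G+1$ normalizations before the activation is exponentially stronger than having $G$. After the activation, $G$ normalizations merge into one at quasi-polynomial cost. These statements concern targets with polynomially bounded parameters and constant uniform error. The lower bounds allow the approximating network arbitrary real weights and any continuous activation.

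## 1 Introduction

A network that uses LN (Ba et al., 2016) or RMSNorm (Zhang & Sennrich, 2019) must place it somewhere. The choice is known to affect training (Xiong et al., 2020). We ask whether it also changes which functions the network can represent efficiently.

Ni et al. (2026) gave a framework for this question. They defined activation-normalized (AN) networks, which normalize after the activation, and preactivation-normalized (PN) networks, which normalize before it. They proved that either kind approximates any ordinary width-$N$ ReLU network arbitrarily well with $N+2$ units. Measured against ordinary targets, the two placements therefore look alike.

We let the target be normalized as well, and find that neither placement can efficiently simulate the other. This requires lower bounds against normalized networks. Such a network has an input-dependent denominator that couples all its units, and the proof must handle every choice of that denominator.

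When normalization comes first, the squared denominator is a quadratic polynomial. Section 4 constructs a sphere on which this polynomial is constant while an AN target computes set disjointness.

When normalization comes last, the denominator can vanish or vary by an arbitrarily large factor. Section 5 finds a large convex set on which a local average of it has controlled variation. On that set, a PN target computes inner product modulo two.

Section 6 treats residual blocks, and Section 7 gives upper bounds. Table 1 collects the results.

**Table 1.** Worst-case width needed to approximate a width-$N$ target within $1/4$. Targets are $N^{O(1)}$-bounded in the sense of Section 7. Pre-normalized networks include PN networks, and post-normalized networks include AN networks. $G$ is fixed.

| Target | Approximant | Lower bound | Upper bound |
|---|---|---|---|
| AN | pre-normalized, $G$ normalizations | $2^{\Omega(\sqrt N)}$ | $2^{O(\sqrt N\log^2N)}$ |
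| PN | post-normalized, one normalization | $2^{\Omega(N)}$ | $2^{O(N\log N)}$ |
| pre-norm block | post-norm block | $2^{\Omega(N)}$ | $2^{O(N\log N)}$ |
| post-norm block | pre-norm block | $2^{\Omega(N)}$ | $2^{O(N\log N)}$ |
| PN with $G+1$ groups | pre-normalized, $G$ normalizations | $2^{\Omega(N)}$ | $2^{O(N\log N)}$ |
| post-normalized, $G$ normalizations | post-normalized, one normalization | – | $2^{O(\log^3N)}$ |
| ReLU PN without shift | AN | – | $N^{O(1)}$ |

## 2 Related work

The closest work is Ni et al. (2026). Its targets are unnormalized, and its sharp lower bounds concern one or two additional units. Ni et al. (2024; 2025) use LN as the only nonlinearity and show that dividing it into groups increases its power. Our networks also have an activation, so they are already universal and the question is one of width.

Placements have been compared through gradients, tangent kernels and rank (Xiong et al., 2020; Jacot et al., 2019; Everett, 2026). Zhang et al. (2023) show that, under a scale-equivariance assumption, neither placement adds classification power.

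Exponential lower bounds for ordinary shallow networks come from harmonic analysis (Eldan & Shamir, 2016; Daniely, 2017) and from the inner-product function (Martens et al., 2013; Safran et al., 2024). Malach & Shalev-Shwartz (2019) use sign rank for networks with bounded integer weights. These bounds concern unnormalized approximants. Our PN target is an oscillating radial function of the kind used by Eldan and Shamir.

We borrow several techniques. Replacing ridge functions by polynomial ones is standard in ridge approximation (Maiorov, 1999; Geuchen et al., 2024), as is eliminating ridge terms by finite differences (Pinkus, 2015). Lemma B.1 is an argument of Knill et al. (2000). Lemma 5.2 adapts Minkowski's variational method for prescribing facet areas. The upper bounds use Fourier sampling (Barron, 1993) and the rational-approximation idea of Beigel et al. (1995).

## 3 Notation and preliminaries

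Inputs lie in $K=[-1,1]^n$, outputs are scalar, and $\|\cdot\|_\infty$ is the uniform norm on $K$. In the lower bounds, $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants. We write $x_+=\operatorname{ReLU}(x)$, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$.

### 3.1 Normalized networks

For $h\in\mathbb R^d$ and a stabilizer $\varepsilon_0\ge0$, put
$$
\rho(h)=\big(\varepsilon_0+\|Ph\|^2/d\big)^{1/2},\qquad \operatorname{Norm}(h)=Ph/\rho(h),
$$
with $\operatorname{Norm}(h)=0$ if $\rho(h)=0$. RMSNorm has $P=I$, and LN has $P=I-\mathbf 1\mathbf 1^\top/d$. The AN and PN networks are, respectively,
$$
a^\top\operatorname{Norm}(\phi(Wx+b))+b_0,\qquad a^\top\phi(\alpha\odot\operatorname{Norm}(Wx+b)+\beta)+b_0 .
$$

Our lower bounds hold against two larger classes. The *pre-normalized* class $\mathrm{Pre}_m^G$ consists of the functions
$$
a^\top\phi\Big(\sum_{i=1}^GV_i\operatorname{Norm}(W_ix+b_i)+Ux+\beta\Big)+u^\top x+b_0 .
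$$
The *post-normalized* class $\mathrm{Post}_m^G$ consists of the functions
$$
\sum_{i=1}^Ga_i^\top\operatorname{Norm}\big(V_i\phi(Wx+b)+U_ix+\beta_i\big)+b_0 .
$$

The width $m$ counts activation units. The parameters, stabilizers and dimensions of the normalized vectors are arbitrary, and each unit may have its own continuous activation. Thus $\mathrm{Pre}_m^1$ contains every width-$m$ PN network, and $\mathrm{Post}_m^1$ contains every width-$m$ AN network.

Each target below can be built with either normalization and any $\varepsilon_0\in[0,1]$.

### 3.2 From ridge sums to matrix rank

An *$(M,r)$-sum* is a sum of $M$ continuous functions, each depending on at most $r$ linear forms. Averaging over a sphere turns such a sum into a low-rank matrix, however large its individual terms are.

**Lemma 3.1 (Smoothing).** Let $\mathbb S$ be the unit sphere of $\mathbb R^q$, $q\ge2$. For $x\in\mathbb S$, let $T_kR(x)$ be the average of $R$ under the probability density on $\mathbb S$ proportional to $(1+\langle x,y\rangle)^k$.

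1. For $0<\delta\le1$, this density gives mass at most $(5/\delta)^qe^{-k\delta^2/6}$ to $\{y:\|y-x\|>\delta\}$.
2. If $R$ is an $(M,r)$-sum and all points $u_\sigma+v_\tau$ lie on $\mathbb S$, then the matrix $\big(T_kR(u_\sigma+v_\tau)\big)_{\sigma,\tau}$ has rank at most $M(k+1)^r$.

We use two known bounds for real matrices indexed by $\sigma,\tau\in\{0,1\}^\ell$.

- **Approximate rank** (Razborov, 2003; Sherstov, 2011). Let $1\le t\le\ell/10$ be an integer. A matrix that is entrywise within $1/3$ of $\mathbf 1[\langle\sigma,\tau\rangle\ge t]$ has rank at least $c\,2^{c\sqrt{t\ell}}$.
- **Sign rank** (Forster, 2002). A matrix whose entries have the strict signs $(-1)^{\langle\sigma,\tau\rangle}$ has rank at least $2^{\ell/2}$.

The second bound has the following consequence.

**Lemma 3.2 (Alternating bands).** Let $R$ be an $(M,r)$-sum on the unit sphere of $\mathbb R^{3s}\times\mathbb R^{3s}$ with $|R|\le1$, and let $\gamma\in(0,1]$. Suppose that, for every integer $j\in[s,2s]$,
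$$
(-1)^jR(u_1,u_2)\ge\gamma\quad\text{whenever}\quad\big|2s\|u_1\|^2-j\big|\le1/200 .
$$
Then $M\big(Cs^4\log(2/\gamma)\big)^r\ge2^{s/2}$.

Appendix A proves both lemmas.

## 4 Activation-normalized targets

Define
$$
z(x)=(n^{12}x_+,\,1,\,0)\in\mathbb R^{n+2},\qquad f_{\rm AN}(x)=\frac{\rho(z(0))}{\rho(z(x))}.
$$
The last two coordinates of $\operatorname{Norm}(z(x))$ differ by $1/\rho(z(x))$. Hence $f_{\rm AN}$ is a ReLU AN network of width $n+2$.

**Theorem 4.1 (Moving normalization before the activation).** Let $1\le G\le n^{1/4}$. If $g\in\mathrm{Pre}_m^G$ and $\|g-f_{\rm AN}\|_\infty\le1/4$, then
$$
m\ge2^{c\sqrt n/G}.
$$

The target equals one on the negative orthant and decays quickly outside it. We need to freeze the approximant's denominators while keeping a high-dimensional corner of this orthant in view.

**Lemma 4.2 (A corner on a common level sphere).** Let $Q_1,\dots,Q_G$ be polynomials of degree at most two on $\mathbb R^n$, where $1\le G\le n^{1/4}$. Put $\ell=\lfloor n/(4(G+1)^2)\rfloor$. There is a round sphere $\Sigma\subset K$ with the following properties.

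1. It has radius at most one and spans an affine subspace of dimension $2\ell$.
2. Every $Q_i$ is constant on $\Sigma$.
3. It contains points $x_{\sigma\tau}=u_\sigma+v_\tau$, for $\sigma,\tau\in\{0,1\}^\ell$, such that $x_{\sigma\tau}$ has exactly $\langle\sigma,\tau\rangle$ positive coordinates, each equal to $2n^{-11}$.

Apply the lemma to the squared denominators of $g$. On $\Sigma$, the approximant becomes an ordinary ridge sum, while the target detects whether $\sigma$ and $\tau$ are disjoint. Smoothing and the approximate-rank bound then give the theorem. Appendix B contains the proofs.

**Summary.** A single normalization after the activation cannot be replaced at polynomial cost even by $n^{1/4}$ parallel normalizations before it. We next reverse the roles.

## 5 Preactivation-normalized targets

Normalize the mean-zero vector $(x,-x,\mathbf 1_n,-\mathbf 1_n)$. Each of the $n$ coordinates in its third block becomes $\nu(\|x\|^2)$, where
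$$
\nu(t)=\big(\varepsilon_0+1/2+t/(2n)\big)^{-1/2}.
$$
Put $\eta=n^{-7}$ and $t_j=1/4+j\eta$ for $0\le j<n$. Let $\zeta$ interpolate the values $(-1)^j$ linearly at the knots $\nu(t_j)$ and be constant beyond the extreme knots. Define
$$
\psi=\zeta\circ\nu,\qquad f_{\rm PN}(x)=\psi(\|x\|^2).
$$
The function $\zeta$ is a constant plus a combination of $n$ shifted ReLUs. Thus $f_{\rm PN}$ is a ReLU PN network of width $4n$, with parameters of size $O(n^8)$.

On $[t_0,t_{n-1}]$, the derivative $\nu'$ varies by a factor less than two, so $\psi$ is $(4/\eta)$-Lipschitz. Therefore
$$
|\psi|\le1,\qquad(-1)^j\psi(t)\ge0.96\quad\text{if }|t-t_j|\le\eta/100. \tag{1}
$$

### 5.1 Position: normalizing afterwards does not suffice

**Theorem 5.1 (Moving normalization after the activation).** If $g\in\mathrm{Post}_m^1$ and $\|g-f_{\rm PN}\|_\infty\le1/4$, then
$$
m+n>2^{n/100}.
$$

**Proof analysis.** The denominator of $g$ is $\|H(x)\|$ for a vector-valued ridge sum $H$. Clearing it gives a sum of bivariate ridge functions that alternates in sign on the shells in (1). We cannot yet smooth this sum, because an enormous distant value could overwhelm the local sign. Two lemmas remove this obstacle.

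Fix unit vectors $w_1,\dots,w_M\in\mathbb R^n$ and put $\delta=1/(Mn^8)$. For a convex set $\Pi$ and a finite set $Z$, write $\Pi_Z=\{x:x+Z\subset\Pi\}$. A *section* is a nonempty intersection with a hyperplane normal to some $w_j$.

**Lemma 5.2 (A body with no small sections).** The unit ball contains a symmetric convex body $\Pi$ of volume at least $\omega_n/2$ with the following property. For every finite $Z\ni0$ of diameter at most $\delta$, every section of $\Pi_Z$ has $(n-1)$-volume at least $\omega_{n-1}/(11M\sqrt n)$.

**Lemma 5.3 (A ridge sum is large near an entire section).** Let $\Pi$ be a convex body in the unit ball. Let $H(x)=\sum_{j\le M}H_j(\langle w_j,x\rangle)$, with continuous vector-valued $H_j$, and suppose $\max_\Pi\|H\|=1$. There are a set $Z\ni0$, with at most $2^M$ points and diameter at most $\delta$, and a section $A$ of $\Pi_Z$ such that
$$
\max_{y\in Z}\|H(x+y)\|\ge\Big(\frac{\delta}{12M}\Big)^M\qquad\text{for all }x\in A.
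$$

This lower bound is very small, but it is independent of the weights and the activation. Lemma 3.2 depends only on its logarithm.

### 5.2 Multiplicity: every additional normalization counts

On $[-1,1]^{(G+1)n}$, define
$$
f_G(x_0,\dots,x_G)=\sum_{p=0}^Gf_{\rm PN}(x_p).
$$
This is a PN network of width $4n(G+1)$ whose preactivations are normalized in $G+1$ groups.

**Theorem 5.4 (A strict hierarchy in the number of normalizations).** Let $1\le G\le n^{1/4}$. If $g\in\mathrm{Pre}_m^G$ approximates $f_G$ uniformly within $1/4$, then
$$
m\ge2^{cn/G^2}.
$$

On a suitable subspace, the $G$ squared denominators of $g$ are affine functions of the $G+1$ squared block norms. Some variation of those norms therefore leaves every denominator unchanged, and the target oscillates under that variation. Appendix C proves all results of this section.

**Summary.** Normalization before the activation cannot be moved after it at polynomial cost, and its number of groups cannot be reduced even by one.

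## 6 Adding residual connections: pre-norm and post-norm blocks

Let $z$ be an affine embedding of $x$, and let $\operatorname{FFN}(z)=W_2\phi(W_1z+b_1)+b_2$. With a linear readout, the pre-norm and post-norm feed-forward blocks compute
$$
a^\top\big(z+\operatorname{FFN}(\operatorname{Norm}z)\big)+b_0,\qquad a^\top\operatorname{Norm}\big(z+\operatorname{FFN}(z)\big)+b_0 .
$$
Learned scales and shifts are absorbed into the adjacent affine maps. If the FFN has width $m$, these functions belong to $\mathrm{Pre}_m^1$ and $\mathrm{Post}_m^1$, respectively.

**Theorem 6.1 (Pre-norm and post-norm are exponentially incomparable).** There are a pre-norm ReLU block and a post-norm ReLU block, each with width and embedding dimension $O(n)$ and parameters $n^{O(1)}$, with the following property. Approximating either within $1/4$ by a block of the other kind requires width $2^{cn}$, whatever its embedding dimension, weights and continuous activation.

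The linear map between activation and normalization lets a post-norm block threshold the number of positive coordinates. This raises the exponent $\sqrt n$ of Theorem 4.1 to $n$. Appendix D gives the proof.

**Remark 6.2 (Other target activations).** If $\phi-\operatorname{ReLU}$ is bounded, then $\phi(\lambda t)/\lambda=t_+ +O(1/\lambda)$ uniformly. This holds for GELU, SiLU, softplus and ELU. Taking $\lambda=n^{O(1)}$, each target with $\varepsilon_0=0$ is within $1/20$ of a $\phi$-network of the same architecture. The lower bounds hold for these targets at error $1/5$.

**Remark 6.3 (Gated approximants).** The lower bounds also hold, with different constants, for gated units such as SwiGLU. A unit $\phi(\langle w,x\rangle+b)(\langle w',x\rangle+b')$ depends on two linear forms, so $r$ doubles in Lemmas 3.1 and 3.2. Two differences orthogonal to $w$ annihilate it, so it suffices to list $w$ twice in the proof of Lemma 5.3.

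## 7 Width upper bounds

Call a width-$N$ network *$B$-bounded*, for $B\ge1$, if:

- its input dimension is at most $N$;
- its parameters, stabilizers, number of normalizations and normalized dimensions are at most $B$ in absolute value;
- $\phi$ is $B$-Lipschitz and $|\phi(0)|\le B$;
- every denominator is at least $1/B$ on the input cube.

All the targets above are $n^{O(1)}$-bounded.

**Theorem 7.1 (Simulation).** Let $f$ be a $B$-bounded pre- or post-normalized network of width $N$. Let $\varepsilon\in(0,1)$ and $L=2NB/\varepsilon$. An ordinary one-hidden-layer ReLU network approximates $f$ within $\varepsilon$ with width

1. $L^{O(N)}$ in general;
2. $\exp(O(\sqrt N\log^2L))$ if $f$ is an AN network;
3. $L^{O(1)}$ if $f$ is a ReLU PN network with $\beta=0$.

Moreover, if $f\in\mathrm{Post}_N^G$, then a ReLU network in $\mathrm{Post}_m^1$ approximates $f$ within $\varepsilon$ with $m=\exp(O(G\log^3L))$.

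Appendix E gives the proof. Two extra units convert an ordinary ReLU approximant into an AN or PN network with arbitrarily small further error (Ni et al., 2026, Theorems 4.1, 5.1 and 6.1 and Proposition 6.2). Appendix E does the same for blocks. Thus the exponents in the first five rows of Table 1 are sharp up to logarithmic factors.

Part 3 shows that the shift $\beta$ is essential to the ReLU target of Theorem 5.1. The last assertion shows that the exponential hierarchy of Theorem 5.4 has no counterpart after the activation.

## 8 Conclusion

Normalization is almost free to insert, but its position determines which functions a shallow network can compute efficiently. The two placements are incomparable, with or without a residual connection. Before the activation each further normalization is worth an exponential factor in width, whereas after it a fixed number can be merged at quasi-polynomial cost.

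**Limitations.** The results concern one activation layer and the uniform norm. The targets vary on inverse-polynomial scales, and we have not optimized those polynomials. We prove no lower bound against deep stacks or networks normalized on both sides, such as a pre-norm block followed by a final normalization. The logarithmic gaps in Table 1 remain open.

## References

- Ba, Kiros, Hinton (2016). Layer normalization. arXiv:1607.06450.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- Beigel, Reingold, Spielman (1995). PP is closed under intersection. *JCSS* 50.
- Daniely (2017). Depth separation for neural networks. *COLT*.
- Eldan, Shamir (2016). The power of depth for feedforward neural networks. *COLT*.
- Everett (2026). Transforming rank: How architecture navigates the spectral pathologies of depth. arXiv:2607.14018.
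- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65.
- Geuchen, Salanevich, Schavemaker, Voigtlaender (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.
- Jacot, Gabriel, Ged, Hongler (2019). Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.
- Knill, Laflamme, Viola (2000). Theory of quantum error correction for general noise. *Phys. Rev. Lett.* 84.
- Maiorov (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.
- Malach, Shalev-Shwartz (2019). Learning Boolean circuits with neural networks. arXiv:1910.11923.
- Martens, Chattopadhyay, Pitassi, Zemel (2013). On the representational efficiency of restricted Boltzmann machines. *NeurIPS*.
- Ni, Guo, Jia, Huang (2024). On the nonlinearity of layer normalization. *ICML*.
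- Ni, Guo, Liu, Sun, Luo, Wu, Huang (2025). Parallel layer normalization for universal approximation. arXiv:2505.13142.
- Ni, Guo, Luo, Wu, Huang (2026). Activation-adjacent layer normalization: Effects on approximation power. arXiv:2610.21527.
- Pinkus (2015). *Ridge Functions*. Cambridge University Press.
- Razborov (2003). Quantum communication complexity of symmetric predicates. *Izv. Math.* 67.
- Sachdeva, Vishnoi (2013). Approximation theory and the design of fast algorithms. arXiv:1309.4882.
- Safran, Reichman, Valiant (2024). Depth separations in neural networks: Separating the dimension from the accuracy. arXiv:2402.07248.
- Sherstov (2011). The pattern matrix method. *SIAM J. Comput.* 40. arXiv:0906.4291.
- Xiong et al. (2020). On layer normalization in the Transformer architecture. *ICML*.
- Zhang, Beitollahi, Bie, Chen (2023). Understanding the role of layer normalization in label-skewed federated learning. arXiv:2308.09565.
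- Zhang, Sennrich (2019). Root mean square layer normalization. *NeurIPS*.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The density is proportional to $(1-\|x-y\|^2/4)^k$. The ratio of its value at distance at least $\delta$ to its value at distance at most $\delta/2$ is at most $(1-3\delta^2/16)^k\le e^{-k\delta^2/6}$. The sphere is covered by $(5/\delta)^q$ caps of radius $\delta/2$, so each such cap has normalized measure at least $(\delta/5)^q$. This proves part 1.

Suppose a summand depends only on the projection $x_V$ onto a subspace $V$ of dimension at most $r$. Its integral against $(1+\langle x,y\rangle)^k$ is a polynomial in $x$ of degree at most $k$, invariant under the orthogonal group of $V^\perp$. It is therefore a polynomial in $x_V$ and $\|x_{V^\perp}\|^2$.

On $\mathbb S$ we may substitute $\|x_{V^\perp}\|^2=1-\|x_V\|^2$, which gives a polynomial of degree at most $k$ in $x_V$ alone. Its value at $u_\sigma+v_\tau$ is a combination of at most $(k+1)^r$ monomials in $(u_\sigma)_V$, with coefficients depending only on $\tau$. Summing over the $M$ terms proves part 2. ∎

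### A.2 The form of the approximate-rank bound

Let $k=\lfloor\ell/4\rfloor$, and group $4k$ coordinates into blocks of four. In each block, let $\sigma$ list two bits and their negations, and let $\tau$ select one of the four entries. Set any remaining coordinates to zero. This submatrix is the $(2k,k)$-pattern matrix of the threshold-$t$ function on $k$ bits.

In the $\pm1$ convention, Theorem 1.4 of Sherstov (2011) bounds its $2/3$-approximate rank below by $2^D/100$, where $D$ is the $5/6$-approximate degree of that function. Paturi's theorem (Theorem 2.6 there) gives $D=\Omega(\sqrt{tk})$.

### A.3 Proof of Lemma 3.2

For $\sigma,\tau\in\{0,1\}^s$, put $y_\sigma=(\sigma,\mathbf 1-\sigma,0)$ and $z_\tau=(\tau,0,\mathbf 1-\tau)$. The point
$$
(u_1,u_2)=\frac{(y_\sigma,y_\sigma)+(z_\tau,-z_\tau)}{2\sqrt s}
$$
lies on the unit sphere and satisfies $2s\|u_1\|^2=s+\langle\sigma,\tau\rangle$. Moving it along the sphere by a distance at most $1/(800s)$ changes $2s\|u_1\|^2$ by at most $1/200$.

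By Lemma 3.1(1), some $k$ with $k+1\le Cs^4\log(2/\gamma)$ leaves mass at most $\gamma/4$ beyond this distance. At the displayed point,
$$
(-1)^{s+\langle\sigma,\tau\rangle}T_kR\ge\gamma(1-\gamma/4)-\gamma/4>0 .
$$
Lemma 3.1(2) and the sign-rank bound give $M(k+1)^r\ge2^{s/2}$. ∎

## B Proofs for Section 4

### B.1 Two facts from linear algebra

**Lemma B.1.** Given $G$ quadratic forms on a Euclidean space of dimension at least $(G+1)^2e$, there is an $e$-dimensional subspace on which each is a multiple of $\|v\|^2$.

*Proof.* Let $A_1,\dots,A_G$ be their symmetric matrices. Successively choose $(G+1)e$ unit vectors $\xi_j$, each orthogonal to all earlier $\xi_k$ and $A_i\xi_k$. By Tverberg's theorem, the points $(\xi_j^\top A_i\xi_j)_{i\le G}\in\mathbb R^G$ split into $e$ parts whose convex hulls share a point $\lambda$.

For each part, let $\mu_j$ be convex weights representing $\lambda$, and form $\sum_j\sqrt{\mu_j}\,\xi_j$. These $e$ vectors are orthonormal. On their span, the $i$th form equals $\lambda_i\|v\|^2$. ∎

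We also use *pivot bases*. Every subspace $E\subset\mathbb R^n$ has a coordinate set $S$ and a basis $(v_i)_{i\in S}$ such that $(v_i)_j=\mathbf 1[i=j]$ for $j\in S$ and all entries lie in $[-1,1]$. To obtain one, choose a maximal minor of largest absolute value in a basis matrix and apply Cramer's rule.

### B.2 Proof of Lemma 4.2

**Step 1: reduction to one polynomial.** Lemma B.1 gives a subspace $E$ of dimension $4\ell$ on which the quadratic part of each $Q_i$ is $\lambda_i\|v\|^2$. After an invertible linear recombination of the $Q_i$, assume $\lambda_2=\dots=\lambda_G=0$. Write $\lambda=\lambda_1$.

Take a pivot basis $(v_i)_{i\in S}$ of $E$. Let $p$ equal $0$ on $S$ and $-1/2$ elsewhere. On $p+E$, the polynomials $Q_2,\dots,Q_G$ are affine. Let $E_1\subset E$ be the common kernel of their linear parts. Since $G\le\ell$ for large $n$, we have $\dim E_1\ge3\ell+1$.

Take a pivot basis of the image of $E_1$ in $\mathbb R^S$ and lift it to $E_1$. This gives $S_1\subset S$ and a basis $(e_i)_{i\in S_1}$ of $E_1$, with $(e_i)_j=\mathbf 1[i=j]$ on $S_1$ and all entries in $[-n,n]$. In particular, $1\le\|e_i\|^2\le n^3$. The point
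$$
p_1=p-\frac1{8n}\sum_{i\in S\setminus S_1}v_i
$$
vanishes on $S_1$, and its other coordinates lie in $[-5/8,-1/(8n)]$.

**Step 2: removing the gradient.** Let $\kappa_i(x)$ be the derivative of $Q_1$ at $x$ along $e_i$. For $v\in E$,
$$
\kappa_i(p_1+v)=\kappa_i(p_1)+2\lambda\langle v,e_i\rangle .
$$
Choose an index $*$ maximizing $|\kappa_i(p_1)|$. Partition $S_1=\{*\}\cup I\cup J$ with $|I|=\ell$ and $|J|\ge2\ell$. Put $\xi=n^{-4}$ and consider the two points
$$
x_0=p_1-\xi\sum_{j\in J}e_j-te_*,\qquad t\in\{\xi,2\xi\}.
$$
Both vanish on $I$ and have their other coordinates in $[-3/4,-\xi]$. Both satisfy $|\kappa_i(x_0)-\kappa_i(p_1)|\le2|\lambda|\xi n^4$.

Their values of $\kappa_*$ differ by at least $2|\lambda|\xi$. Choose $t$ so that $|\kappa_*(x_0)|\ge|\lambda|\xi$. Then, for every $i$,
$$
|\kappa_i(x_0)|\le|\kappa_*(x_0)|+4|\lambda|\xi n^4\le5n^4|\kappa_*(x_0)| .
$$
For $i\in I\cup J$, define
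$$
e_i'=e_i-\frac{\kappa_i(x_0)}{\kappa_*(x_0)}e_*,
$$
with $0/0=0$. These vectors have norm at most $6n^{11/2}$. For $v$ in their span, $Q_1(x_0+v)=Q_1(x_0)+\lambda\|v\|^2$, and the other $Q_i(x_0+v)$ are constant.

**Step 3: embedding the corner.** Let $Y=\operatorname{span}\{e_j':j\in J\}$. It has dimension at least $2\ell$, and its vectors vanish on $I$. Let $U$ be the matrix whose columns are the components of $e_i'$, $i\in I$, orthogonal to $Y$. Then $(Ua)_I=a$ and $\|U\|\le\Lambda:=6n^6$.

Choose linear isometries $J_1,J_2:\mathbb R^\ell\to Y$ with orthogonal ranges, and put
$$
U_1=U+J_1(\Lambda^2\mathrm{Id}-U^\top U)^{1/2},\qquad U_2=\Lambda J_2 .
$$
For all $a,b\in\mathbb R^\ell$,
$$
\|U_1a+U_2b\|^2=\Lambda^2(\|a\|^2+\|b\|^2),\qquad(U_1a+U_2b)_I=a .
$$
With $h=n^{-11}$, define
$$
\Sigma=\{x_0+h(U_1a+U_2b):\|a\|^2+\|b\|^2=4\ell\}.
$$
This is a round sphere of radius $2h\Lambda\sqrt\ell\le\xi$. It lies in $K$, its coordinates outside $I$ are nonpositive, and every $Q_i$ is constant on it by Step 2.

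Finally, put $\tilde\sigma=2\sigma-\mathbf 1$ and $\tilde\tau=2\tau-\mathbf 1$, and take $a=\tilde\sigma+\tilde\tau$ and $b=\tilde\sigma-\tilde\tau$. The resulting point of $\Sigma$ has the form $u_\sigma+v_\tau$. Its coordinate $i\in I$ equals $2h(\sigma_i+\tau_i-1)$, which is positive exactly when $\sigma_i=\tau_i=1$. ∎

### B.3 Proof of Theorem 4.1

Let $d=n+2$. The last two coordinates of $z(x)$ give $\|Pz(x)\|^2\ge1/2$, while $\|Pz(0)\|^2\le1$. Hence $0<f_{\rm AN}\le\sqrt2$. The function $\rho(z(x))$ is $(n^{12}/\sqrt d)$-Lipschitz and at least $(2d)^{-1/2}$, so $f_{\rm AN}$ is $2n^{12}$-Lipschitz.

Apply Lemma 4.2 to $Q_i(x)=\rho(W_ix+b_i)^2$. If $\langle\sigma,\tau\rangle=0$, then $f_{\rm AN}(x_{\sigma\tau})=1$. Otherwise $z(x_{\sigma\tau})$ has coordinates $2n$ and $0$, so $\rho(z(x_{\sigma\tau}))^2\ge n$ and $f_{\rm AN}(x_{\sigma\tau})\le\sqrt{2/n}$.

Every normalization in $g$ agrees with an affine map on $\Sigma$. Thus $1-g$ is an $(m+1,1)$-sum there. Identify $\Sigma$ with the unit sphere and apply Lemma 3.1 with $\delta=n^{-13}$ and $k=n^{28}$. The mass beyond distance $\delta$ is $o(1)$, so $T_kf_{\rm AN}=f_{\rm AN}+o(1)$ uniformly. Since $T_k$ is an average,
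$$
|T_kg-f_{\rm AN}|\le1/4+o(1)\quad\text{on }\Sigma .
$$
The matrix $T_k(1-g)(x_{\sigma\tau})$ is therefore entrywise within $1/3$ of $\mathbf 1[\langle\sigma,\tau\rangle\ge1]$. It follows that
$$
(m+1)(n^{28}+1)\ge c\,2^{c\sqrt\ell}.
$$
Since $\sqrt\ell\ge c\sqrt n/G\ge cn^{1/4}$, the polynomial factor is absorbed by decreasing $c$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.2

We use the estimate $\omega_n/\omega_{n-1}=\int_{-1}^1(1-t^2)^{(n-1)/2}dt\ge n^{-1/2}$.

**Step 1: large facets.** For $b\in[0,1]^M$, let
$$
\Pi(b)=\{x:\|x\|\le1,\ |\langle w_j,x\rangle|\le b_j\text{ for all }j\}.
$$
Choose $b$ maximizing the continuous function
$$
\frac{\operatorname{vol}\Pi(b)}{\omega_n}-\frac1{2M}\sum_jb_j ,
$$
and set $\Pi=\Pi(b)$. The value at $b=\mathbf 1$ is $1/2$, so $\operatorname{vol}\Pi\ge\omega_n/2$. Since $\operatorname{vol}\Pi\le2b_j\omega_{n-1}$, we also have $b_j\ge1/(4\sqrt n)$.

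Fix $j$, and let $F=\Pi\cap\{\langle w_j,x\rangle=b_j\}$. By maximality, decreasing $b_j$ by a small $t>0$ removes volume at least $t\omega_n/(2M)$. This volume is divided equally between two opposite slabs. Letting $t\downarrow0$ and using upper semicontinuity of section volume gives
$$
\operatorname{vol}_{n-1}F\ge\frac{\omega_n}{4M}\ge\frac{\omega_{n-1}}{4M\sqrt n}.
$$

**Step 2: a half-ball at each facet.** The inradius of a convex body is at least its volume divided by its surface area. The facet $F$ lies in an $(n-1)$-ball of radius one, so its surface area is at most $(n-1)\omega_{n-1}$. It therefore contains an $(n-1)$-ball of radius $1/(4Mn^{3/2})$, centered at some $z_*$.

Suppose $\langle w_j,u\rangle\le0$ and $\|u\|\le n\delta$. Put $\theta=-\langle w_j,u\rangle/b_j\in[0,1/2]$ and $z'=(z_*+u)/(1-\theta)$. Then $z'$ lies in the hyperplane of $F$, and
$$
\|z'-z_*\|\le4\|u\|/b_j\le16n^{3/2}\delta\le1/(4Mn^{3/2}).
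$$
Thus $z'\in F$. As $0\in\Pi$, we conclude that $z_*+u=(1-\theta)z'\in\Pi$.

**Step 3: sections of $\Pi_Z$.** Let $y_*\in Z$ maximize $\langle w_j,\cdot\rangle$. Step 2 gives $z_*+n(Z-y_*)\subset\Pi$. By convexity,
$$
(1-1/n)F+z_*/n-y_*\subset\Pi_Z .
$$
This set lies at height $b_j-\langle w_j,y_*\rangle$ in direction $w_j$, the largest height possible in $\Pi_Z$. Its volume is at least $\operatorname{vol}_{n-1}(F)/e$. The same argument for $-w_j$ treats the lowest section.

By Brunn's theorem, the $(n-1)$st root of section volume is concave in the height. Every intermediate section therefore satisfies the same bound. Since $4e<11$, the lemma follows. ∎

### C.2 Proof of Lemma 5.3

Put $p=\lceil2M/\delta\rceil\le3M/\delta$, and write $\Delta_vH(x)=H(x+v)-H(x)$. Start with $Z_0=\{0\}$ and $H^{(0)}=H$. We choose vectors $v_k\perp w_k$ of length at most $\delta/M$ and set
$$
Z_k=Z_{k-1}\cup(Z_{k-1}+v_k),\qquad H^{(k)}=\Delta_{v_k}H^{(k-1)},
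$$
while maintaining
$$
\mu_k:=\max_{\Pi_{Z_k}}\|H^{(k)}\|\ge(2p)^{-k}.
$$

At stage $k<M$, let $x$ attain $\mu_k$. Let $A$ be the section of $\Pi_{Z_k}$ through $x$ normal to $w_{k+1}$. If $\|H^{(k)}\|\ge\mu_k/2$ throughout $A$, stop.

Otherwise, choose $x'\in A$ with $\|H^{(k)}(x')\|<\mu_k/2$, and put $v_{k+1}=(x'-x)/p$. This vector is orthogonal to $w_{k+1}$ and has length at most $2/p\le\delta/M$. Along one of the $p$ steps from $x$ to $x'$, the increment of $H^{(k)}$ has norm at least $\mu_k/(2p)$. Both ends of that step lie in $\Pi_{Z_k}$, so its starting point lies in $\Pi_{Z_{k+1}}$. Thus $\mu_{k+1}\ge\mu_k/(2p)$.

Difference operators commute, and $\Delta_{v_j}$ annihilates the $j$th ridge term. Reaching stage $M$ would give $H^{(M)}=0$ and $\mu_M>0$, which is impossible. The process therefore stops at some $k<M$.

Take $Z=Z_k$. For $x\in A$, the vector $H^{(k)}(x)$ is a signed sum of $2^k$ values $H(x+y)$ with $y\in Z$. One of these has norm at least
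$$
\tfrac12(4p)^{-k}\ge(4p)^{-M}\ge(\delta/(12M))^M. \qquad\blacksquare
$$

### C.3 Proof of Theorem 5.1

Suppose $M:=m+n\le2^{n/100}$. Write $g=a^\top\operatorname{Norm}(h(x))+b_0$, with $h(x)\in\mathbb R^d$. The function
$$
H(x)=\big(Ph(x)/\sqrt d,\ \sqrt{\varepsilon_0}\big)
$$
is a sum of $M$ continuous vector-valued ridge functions, and the denominator of $g$ is $\rho=\|H\|$. Take $\Pi$ from Lemma 5.2 for their directions.

The body $\Pi$ contains $0$ and, by its volume, a point of norm at least $0.9$. Hence $f_{\rm PN}$ takes both values $\pm1$ on $\Pi$. So $g$ is not constant on $\Pi$, and $\max_\Pi\rho>0$. Rescaling $h$ and $\sqrt{\varepsilon_0}$ together, assume $\max_\Pi\rho=1$.

**Step 1: clearing the denominator.** Put $F=a^\top Ph=\rho(g-b_0)$, an identity that also holds where $\rho=0$. Define
$$
R=\begin{cases}F=\rho\,(g-b_0),&|b_0|\le2/3,\\[4pt]\dfrac{b_0^2\rho^2-F^2}{2b_0}=\rho^2g\Big(1-\dfrac g{2b_0}\Big),&|b_0|>2/3.\end{cases}
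$$
In both cases $R$ is an $(M^2,2)$-sum.

By (1), $|g|\le5/4$, and $(-1)^jg\ge0.7$ when $\big|\|x\|^2-t_j\big|\le\eta/100$. In the second case of the definition, $1/16\le1-g/(2b_0)\le2$. Consequently, on $\Pi$,
$$
|R|\le\tfrac52,\qquad(-1)^jR\ge\frac{\rho^2}{30}\quad\text{if }\big|\|x\|^2-t_j\big|\le\frac\eta{100}. \tag{2}
$$

**Step 2: a ball crossing the shells.** Take $Z$ and $A$ from Lemma 5.3. By Lemma 5.2 and the bound on $M$,
$$
\operatorname{vol}_{n-1}A\ge0.95^{n-1}\omega_{n-1}. \tag{3}
$$
In particular, $A$ contains a point $p_1$ of norm at least $0.9$.

Let $p_0$ be the point of $A$ nearest the origin. For $x\in A$, convexity gives $\langle x-p_0,p_0\rangle\ge0$, so $\|x-p_0\|^2\le1-\|p_0\|^2$. Hence (3) forces $\|p_0\|\le0.4$.

Put $s=\lfloor n/12\rfloor$, and choose a $(3s+1)$-dimensional simplex of maximal volume in $A$. Suppose one of its heights is at most $1/n$. By maximality, all of $A$ lies within $1/n$ of the affine span of the opposite face. Then
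$$
\operatorname{vol}_{n-1}A\le2^{3s}(2/n)^{n-1-3s}.
$$
This contradicts (3), because $\omega_{n-1}\ge(2/\sqrt n)^{n-1}$.

All heights therefore exceed $1/n$. The reciprocal of a simplex's inradius is the sum of the reciprocals of its heights. Thus $A$ contains a $(3s+1)$-dimensional ball $D$ of radius $n^{-2}$.

As $p$ moves from $p_0$ to $p_1$, the ball $\frac{19}{20}p+\frac1{20}D$ stays in $A$. The norm of its center passes from at most $0.43$ to at least $0.8$. One of these balls therefore has a center $z$ of norm $1/2$, and its radius is at least $n^{-3}$. Choose a linear isometry $J$ from $\mathbb R^{3s}$ into the directions of this ball that are orthogonal to $z$.

**Step 3: the rank bound.** For $u=(u_1,u_2)$ on the unit sphere of $\mathbb R^{3s}\times\mathbb R^{3s}$, define
$$
x(u)=z+\sqrt{2s\eta}\,Ju_1,\qquad\bar R(u)=\frac2{5|Z|}\sum_{y\in Z}R(x(u)+y).
$$
Since $\sqrt{2s\eta}\le n^{-3}$, we have $x(u)\in A$, and hence $x(u)+Z\subset\Pi$. Thus $|\bar R|\le1$. Translates of a summand of $R$ depend on the same two linear forms, so $\bar R$ is still an $(M^2,2)$-sum.

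We have $\|x(u)\|^2=1/4+2s\eta\|u_1\|^2$. Adding $y\in Z$ changes the squared norm by at most $2\delta\le\eta/200$. By (2) and Lemma 5.3, $\bar R$ satisfies the hypothesis of Lemma 3.2 with
$$
\gamma=\frac{2^{-M}}{75}\Big(\frac\delta{12M}\Big)^{2M},\qquad\log(2/\gamma)\le CMn .
$$
That lemma gives $CM^4n^{10}\ge2^{s/2}$. This is false for large $n$, since $M^4\le2^{n/25}$ and $s/2\ge n/24-1$. ∎

### C.4 Proof of Theorem 5.4

Let $Q_1,\dots,Q_G$ be the squared denominators of $g$, and put $s=\lfloor n/(12(G+1)^2)\rfloor$. We successively choose a subspace $E_p$ of dimension $6s$ in each input block.

Within block $p$, require the linear part of every $Q_i$ to vanish. Also require orthogonality to the earlier subspaces with respect to the quadratic part of every $Q_i$. These are at most $G+6sG^2\le n/2$ linear conditions. The remaining space has dimension at least $6s(G+1)^2$, so Lemma B.1 supplies $E_p$. On $E_0\oplus\dots\oplus E_G$,
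$$
Q_i(x)=Q_i(0)+\sum_{p=0}^G\lambda_{ip}\|x_p\|^2 .
$$

The $G\times(G+1)$ matrix $(\lambda_{ip})$ has a nonzero kernel vector $\theta$. After scaling and relabeling, assume $\theta_0=1=\max_p|\theta_p|$. Choose linear isometries $J_p:\mathbb R^{3s}\times\mathbb R^{3s}\to E_p$.

For $b\in\{0,1\}$, let $X^b$ be the linear map whose $p$th block is
$$
J_p\Big(\sqrt{r_p+2s\eta\theta_p}\;u_1,\ \sqrt{r_p}\;u_2\Big),\qquad r_p=\tfrac14+b\eta\,\mathbf 1[p=0].
$$
On the unit sphere, this block has squared norm $r_p+2s\eta\theta_p\|u_1\|^2\le1$. Thus $X^b$ maps the sphere into the input cube, and every $Q_i\circ X^b$ is constant there. It follows that
$$
R=(g\circ X^0-g\circ X^1)/3
$$
is a $(2m+2,1)$-sum on the sphere.

The two maps differ only in block $0$. With $t=1/4+2s\eta\|u_1\|^2$,
$$
f_G\circ X^0-f_G\circ X^1=\psi(t)-\psi(t+\eta).
$$
This function is within $1/2$ of $3R$. By (1), $R$ satisfies Lemma 3.2 with $\gamma=0.4$. Hence $(2m+2)Cs^4\ge2^{s/2}$, which proves the theorem. ∎

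## D Proofs for Section 6

**Proof of Theorem 6.1.** The function $f_{\rm PN}$ is a pre-norm block. Use the embedding $(x,-x,\mathbf 1_n,-\mathbf 1_n)$, let the FFN add $f_{\rm PN}-1$ to one coordinate equal to $1$, and read that coordinate. Theorem 5.1 gives the first separation.

For the second, take $\ell=\lfloor n/16\rfloor$ and $t=\lfloor\ell/10\rfloor$, and put
$$
y(x)=n^{12}\sum_i(x_i)_+-(2t-1)n .
$$
Embed $x$ as $z=(0,0,1,-1,x)\in\mathbb R^d$, with $d=n+4$. An FFN with the $2n$ units $(\pm x_i)_+$ can make $z+\operatorname{FFN}(z)=(y,-y,1,-1,0,\dots,0)$. An affine function of the first normalized coordinate is then
$$
f(x)=\frac12+\frac{y(x)}{2\sqrt{y(x)^2+1+d\varepsilon_0/2}} .
$$

This function takes values in $[0,1]$ and is $n^{25/2}$-Lipschitz. At the points of Lemma 4.2 with $G=1$, we have $y=n(2\langle\sigma,\tau\rangle-2t+1)$. Therefore
$$
f(x_{\sigma\tau})=\mathbf 1[\langle\sigma,\tau\rangle\ge t]+o(1).
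$$
The smoothing argument of Appendix B.3 applies with the same $\delta$ and $k$. It gives $(m+1)(n^{28}+1)\ge c\,2^{c\sqrt{t\ell}}$, and hence $m\ge2^{cn}$. ∎

## E Proofs for Section 7

### E.1 Fourier cost

Define the *cost* of $f$ as the infimum of $\int(1+\|\xi\|)\,d|\mu|(\xi)$ over complex measures $\mu$ with $f(x)=\int e^{i\langle\xi,x\rangle}d\mu(\xi)$ on $K$. Cost is subadditive. It is also submultiplicative, since $1+\|\xi+\xi'\|\le(1+\|\xi\|)(1+\|\xi'\|)$.

**Lemma E.1.** Let $\Lambda\ge2$ and $\delta\in(0,1)$.

1. Suppose $f(x)=F(Wx)$, where $W$ has $q$ rows. Suppose $n$, $q$, $\|W\|$, $\|f\|_\infty$ and the Lipschitz constant of $F$ on $WK$ are at most $\Lambda$. Then $f$ is within $\delta$ of a real function that is bounded by $\|f\|_\infty$ and has cost $(\Lambda/\delta)^{O(q)}$.
2. A real function of cost at most $\Lambda$ is within $\delta$ of an ordinary ReLU network of width $(n\Lambda/\delta)^{O(1)}$.

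*Proof.* For part 1, extend $F$ to $\mathbb R^q$ with the same Lipschitz constant and supremum. Multiply by a $1$-Lipschitz cutoff equal to one on the ball of radius $\Lambda^2$ and zero outside the ball of radius $\Lambda^2+1$. The product is $2\Lambda$-Lipschitz.

Convolve it with a Gaussian of standard deviation $\varsigma=\delta/(2\Lambda\sqrt q)$. This changes it by at most $\delta$ and does not increase its supremum. The resulting Fourier transform is bounded by $\Lambda(2\Lambda^2+2)^qe^{-\varsigma^2\|\xi\|^2/2}$. Integration gives the stated cost.

For part 2, take a representation of cost at most $2\Lambda$. Discarding frequencies above $8\Lambda/\delta$ changes the function by at most $\delta/4$. The real part of the remainder is an expectation of cosines with amplitude at most $2\Lambda$ and polynomially bounded Lipschitz constant.

Hoeffding's inequality and a union bound over a grid of $(n\Lambda/\delta)^{O(n)}$ points show that an average of $(n\Lambda/\delta)^{O(1)}$ such cosines has uniform error at most $\delta/2$. Approximate each within $\delta/4$ by piecewise-linear interpolation, using polynomially many ReLUs. ∎

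### E.2 Proof of Theorem 7.1

**Part 1.** The function $f$ is bounded by $L^{O(1)}$ and is $L^{O(1)}$-Lipschitz. Apply Lemma E.1 with $q=n\le N$.

For the remaining parts, fix $\delta=L^{-C_1}$ with $C_1$ a sufficiently large absolute constant. Every denominator lies in $[1/B,L^{O(1)}]$. By Lemma E.1(1), applied term by term, every numerator below is within $\delta$ of a function of cost $L^{O(1)}$.

For a normalized vector $h$, truncate the integral
$$
\frac1\rho=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2\rho^2}dt
$$
and take a Riemann sum. This approximates $1/\rho$ within $\delta$ by
$$
\sum_ic_i\exp(-\|t_iPh\|^2),\qquad c_i\ge0,\quad\sum_ic_i\le L^{O(1)},\quad0\le t_i\le L^{O(1)}. \tag{4}
$$

**Part 2.** Here $h=\phi(Wx+b)\in\mathbb R^N$. Fix a term of (4) and a tolerance $\delta'=L^{-C_2}$ with $\delta'\sum_ic_i\le\delta$. Put $y=t_ih$ for RMSNorm and $y=t_i(h-h_1\mathbf 1)$ for LN. Clip the coordinates of $y$ to $[-A,A]$, where $A^2=2\log(1/\delta')$, and call the result $\bar y$.

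If any coordinate is clipped, both $\|Py\|^2$ and $\|P\bar y\|^2$ are at least $A^2/2$. For LN, this uses $y_1=\bar y_1=0$. Hence in all cases
$$
\big|e^{-\|Py\|^2}-e^{-\|P\bar y\|^2}\big|\le\delta' .
$$

Each $\bar y_j$ is an $L^{O(1)}$-Lipschitz function of two linear forms. By Lemma E.1(1), it is within $\delta'/(2NA)$ of a function $\tilde y_j$ of cost $L^{O(1)}$ with $|\tilde y_j|\le A$. Then $\Phi=\|P\tilde y\|^2$ has cost $L^{O(1)}$, takes values in $[0,NA^2]$, and is within $\delta'$ of $\|P\bar y\|^2$.

On an interval $[0,b]$, the function $e^{-u}$ has a $\delta'$-approximating polynomial of degree
$$
O\Big(\sqrt{\max\{b,\log(1/\delta')\}\log(1/\delta')}\Big)
$$
(Sachdeva & Vishnoi, 2013, Theorem 3.3). For $b=NA^2$, this degree is $D=O(\sqrt N\log L)$. The polynomial is bounded by $2$ on the interval, so its coefficients in the variable $u/b$ have absolute sum $2^{O(D)}$.

Substituting $\Phi$ gives a function of cost $L^{O(D)}$. Sum over (4), multiply by the approximate numerator, and apply Lemma E.1(2).

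**Part 3.** Put $h=Wx+b$. Homogeneity of ReLU gives
$$
f=\frac{a^\top(\alpha\odot Ph)_+}{\rho(h)}+b_0 .
$$
For a standard Gaussian vector $\xi$, each exponential in (4) equals $\mathbb E\exp(i\sqrt2\,t_i\langle\xi,Ph\rangle)$. Since $h$ is affine in $x$, this has cost $L^{O(1)}$. Apply Lemma E.1(2) as before.

**Merging normalizations.** Write $f=\sum_{i\le G}F_i/\rho_i+b_0$. Approximate each $F_i$ and $\rho_i^2$ within $\delta$ by functions $\tilde F_i$ and $\tilde Q_i$ of cost $L^{O(1)}$, with $\tilde Q_i\ge1/(2B^2)$.

For $t>0$ and $0<\kappa\le1$, Poisson summation gives
$$
\frac{2\kappa}\pi\sum_{k\in\mathbb Z}\frac{e^{k\kappa}}{t+e^{2k\kappa}}
=\frac{\kappa}{\pi\sqrt t}\sum_{k\in\mathbb Z}\operatorname{sech}\big(k\kappa-\tfrac12\log t\big)
=\frac{1+O(e^{-\pi^2/\kappa})}{\sqrt t}.
$$
Take $\kappa=1/(C\log L)$ and retain the terms with $|k\kappa|\le C\log L$. These $O(\log^2L)$ terms approximate $t^{-1/2}$ within $\delta$ on the range of every $\tilde Q_i$.

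Substitute $t=\tilde Q_i$ and put all terms over a common denominator. This approximates $f$ within $\varepsilon/2$ by a ratio $F/D$. Both $F$ and $D$ have cost $\exp(O(G\log^3L))$, and $D\ge\exp(-O(G\log^3L))$. By Lemma E.1(2), we may replace them by ReLU networks of width $\exp(O(G\log^3L))$, keeping $D>0$ and changing the ratio by at most $\varepsilon/4$.

Finally, with zero stabilizer and either normalization,
$$
\frac1{\sqrt2\,\theta}\big[\operatorname{Norm}(\theta F,-\theta F,D,-D)\big]_1=\frac F{\sqrt{\theta^2F^2+D^2}}\longrightarrow\frac FD \tag{5}
$$
uniformly on $K$ as $\theta\downarrow0$. ∎

### E.3 Converting an ordinary network into a block

Let $F$ be an ordinary network. For a pre-norm block, use the embedding $(x,-x,\lambda,-\lambda)$. As $\lambda\to\infty$, a constant multiple of the first $n$ normalized coordinates tends uniformly to $x$, as in Ni et al. (2026). The FFN applies $F$ to this vector and writes the result onto a constant coordinate, which the readout selects.

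For a post-norm block, use the embedding $(0,0,1,-1,\theta x,-\theta x)$, and let the FFN write $\pm\theta F(x)$ onto the first two coordinates. As in (5), a constant multiple of the first normalized coordinate tends uniformly to $F$ as $\theta\downarrow0$. Neither construction increases the width.
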